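# Learning With Subquadratic Regularization: Near-Optimal Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A subquadratic norm is a minimum of weighted squared $\ell_2$-norms, in which the weights $\eta$ pay a convex penalty $\Gamma$. For learning with such norms, Sankaran, Bach and Bhattacharyya obtained the rate $O(1/T)$ from $T$ proximal steps on the loss and on $\Gamma$. We give an algorithm, CUT-η, that uses the same proximal operators and converges at the rate $O(\log^2T/T^2)$, without smoothness or strong convexity. For smooth losses, a restarted version converges at the rate $O(\log^4T/T^4)$, where accelerated methods give $O(1/T^2)$. The constants do not depend on the dimension, and we prove that both rates are optimal for deterministic algorithms up to the logarithms. The extra work per iteration is linear in the dimension and polynomial in $T$.

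## 1 Introduction

Many estimators with structured sparsity solve

$$\min_{w\in\mathbb R^d}F(Xw)+\lambda\Omega(w),\tag{1}$$

with data $X\in\mathbb R^{n\times d}$, a convex loss $F:\mathbb R^n\to\mathbb R$, and $\lambda>0$. The norm $\Omega$ is *subquadratic* [Bach et al., 2011] if

$$\Omega(w)=\inf_{\eta\ge0}\ h(w,\eta)+\tfrac12\Gamma(\eta),\qquad h(w,\eta)=\sum_{j=1}^d\frac{w_j^2}{2\eta_j}.\tag{2}$$

Often $\mathrm{prox}_\Gamma$ is available and $\mathrm{prox}_\Omega$ is not. One then works with the joint problem

$$\Psi^*=\min_{w,\eta}\ \Psi(w,\eta),\qquad \Psi(w,\eta)=F(Xw)+\lambda h(w,\eta)+\tfrac\lambda2\Gamma(\eta).\tag{3}$$

Theorems 1 and 2 of Sankaran et al. [2020] give the rate $O(1/T)$ for (3). The first uses $\mathrm{prox}_{F\circ X}$ and $\mathrm{prox}_\Gamma$. The second uses $\mathrm{prox}_F$, $\mathrm{prox}_\Gamma$ and products with $X$ and $X^\top$. We determine the best exponent that these operations allow. Our contributions are as follows.

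- In Section 5.3 we obtain the rate $O(\log^2T/T^2)$ in both models (Theorem 1). For a Lipschitz loss, the constant involves only $\lambda$, $\|X\|$, the Lipschitz constant, and the $\ell_1$-norm of the optimal weights. If only their Euclidean norm is bounded, the rate is $\tilde O(T^{-3/2})$.
- In Section 5.4 we double these exponents for smooth losses (Theorem 2).
- In Section 5.5 we count arithmetic operations. For accuracy $\epsilon$, the earlier count $O((nd+c_F+c_\Gamma)/\epsilon)$ becomes $\tilde O((nd+c_F+c_\Gamma)/\sqrt\epsilon+(n+d)/\epsilon)$, plus a polynomial in $1/\epsilon$ that is independent of $n$ and $d$.
- In Section 6 we prove lower bounds with the same exponents as Theorems 1 and 2 (Theorem 3).

**Notations.** $\|\cdot\|$ is the Euclidean norm or the operator norm. Products and squares of vectors are entrywise, and $x_+=\max(x,0)$. In $h$ we set $0/0=0$ and $x/0=+\infty$ for $x>0$, and $h=+\infty$ unless $\eta\ge0$. The Fenchel conjugate of $f$ is $f^*$. A call to $\mathrm{prox}_f$ returns $\arg\min_x \tau f(x)+\frac12\|x-v\|^2$ for a chosen $v$ and $\tau>0$, at cost $c_f$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

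## 2 Subquadratic Norms

Throughout, $\Gamma$ is proper, closed and convex with domain in $\mathbb R^d_+$, and (3) has a minimizer $(w^*,\eta^*)$. Positive homogeneity of $\Gamma$ is not needed. Define

$$\Upsilon(w,\eta;\alpha)=\langle\alpha,Xw\rangle-F^*(\alpha)+\lambda h(w,\eta)+\tfrac\lambda2\Gamma(\eta),$$

so that $\Psi=\sup_\alpha\Upsilon$. Since $F$ is finite, the subdifferential sum rule gives $\alpha^*\in\partial F(Xw^*)$ with

$$\Upsilon(w^*,\eta^*;\alpha)\le\Psi^*\le\Upsilon(w,\eta;\alpha^*)\quad\text{for all }w,\eta,\alpha.\tag{4}$$

Minimizing $\Upsilon(\cdot,\eta^*;\alpha^*)$ shows that

$$w^*=-\eta^*(X^\top\alpha^*)/\lambda.\tag{5}$$

We fix $r\in[1,2]$ and known positive bounds $\chi\ge\|X\|$ and $R\ge\|\eta^*\|_r$, and put

$$\nu=1+1/r,\qquad S=\chi^2R/\lambda.$$

The main case is $r=1$, $\nu=2$. In the standard examples, $R$ is then known in advance.

**Example 1. $\mathcal H$-norms** [Micchelli et al., 2013]. Let $\Gamma(\eta)=\|\eta\|_1$ on a closed convex cone $\mathcal H\subseteq\mathbb R^d_+$, and $+\infty$ elsewhere. If $F\ge0$, then $\Psi^*\le F(0)$ shows that $R=2F(0)/\lambda$ is valid for every cone.

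**Example 2. Relaxed combinatorial penalties** [Obozinski and Bach, 2016]. Let $\Gamma(\eta)=\sum_j\|\eta_{\mathcal G_j}\|_\infty$, where $\mathcal G_j$ consists of node $j$ and its descendants in a tree. Then $\Gamma(\eta)\ge\|\eta\|_1$, and the same $R$ is valid.

## 3 Existing Algorithms

**ADMM-η and CP-η.** Sankaran et al. [2020] replace each ratio in $h$ by a second-order cone constraint and apply the method of Chambolle and Pock [2011]. To our knowledge, their rate $O(1/T)$ is the best published one for (3) with general $F$ and $\Gamma$. Classical cutting-plane methods converge linearly, but their iteration count is at least proportional to the dimension.

**Accelerated methods.** Eliminating $w$ and running FISTA on $\eta$ gives $O(1/T^2)$ when the reduced function is smooth, at the price of a ridge-regularized problem per step. This is FISTA-η in [Sankaran et al., 2020]. Hamedani and Aybat [2021] obtain $O(1/T^2)$ in a single loop for saddle problems that are strongly convex in one variable and whose coupling is linear in the other. Up to a change of sign, $\min_w\Upsilon$ has this form when $F$ is smooth.

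**Methods for mismatched norms.** Recent work improves the classical exponents on an $\ell_1$-ball when regularity is measured in $\ell_2$. The rates are:

- $\tilde O(1/T)$ for Lipschitz functions [Bullins et al., 2026; Martínez-Rubio and Guzmán, 2026];
- $\tilde O(1/T^3)$ for smooth functions [Loginov et al., 2026; Martínez-Rubio et al., 2026], with the quadratic case due to Ouyang [2026];
- $\tilde O(1/T^2)$ for Lipschitz monotone operators when *all* variables lie in an $\ell_1$-ball [Loginov et al., 2026].

For bilinear games between a simplex and a Euclidean ball, the optimal deterministic exponent is $3/2$ [Karmarkar et al., 2026].

These results do not yield ours. In (3), $\Gamma$ is known only through its proximal operator, and enclosing the dual variable in an $\ell_1$-ball costs a factor $\sqrt n$. Our exponents $2$ and $4$ also exceed the exponents $3/2$ and $3$ associated with an $\ell_1$ bound on $w^*$. The reason is (5): for $r=1$, Hölder's inequality places $w^*$ in an $\ell_{2/3}$-ball. Convex localization of $w$ loses this information, because the convex hull of that set is an $\ell_1$-ball. On most coordinates we localize the two factors in (5) instead.

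## 4 Localization With Soft Cuts

We first describe a generic scheme. It is a center-of-gravity method [Levin, 1965; Bertsimas and Vempala, 2004] in which a log-concave measure replaces volume. The analysis uses the Gaussian perturbation argument of PAC-Bayes margin bounds [Langford and Shawe-Taylor, 2002].

Divide the coordinates of $\mathbb R^m$ into a *narrow* set $\mathcal N$ and a *wide* set $\mathcal W$. Fix a horizon $T$, a width $B\ge1$, and $\ell\ge4$ with $e^\ell\ge4T^2$. Let

$$H(x)=\tfrac12x^2-\tfrac12(|x|-\ell)_+^2,\qquad\psi(x)=\min(|x|,x^2).$$

The Huber function $H$ is convex and 1-smooth, and $H\le\ell\psi$.

In round $k$ we select a point $z_k$ and then receive a vector $a_k$ with $\|a_k\|\le1$. For $J\subseteq\mathcal N$, put

$$V_k^J(z)=\sum_{i\in J}H(z_i)+\sum_{i\in\mathcal N\setminus J}\frac{z_i^2}2+\frac{\|z_{\mathcal W}\|^2}{2B^2}+\sum_{t\le k}\big(1-\langle a_t,z-z_t\rangle\big)_+.$$

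Here $i$ indexes coordinates, while $t$ and $k$ index rounds. Let $J_k=\{i\in\mathcal N:\sum_{t\le k}|a_{t,i}|>1\}$, and let $\mu_k$ be the probability measure with density proportional to $\exp(-V_k^{J_k})$.

We require $z_k$ to be a *center* of $\mu_{k-1}$, meaning that every closed halfspace containing $z_k$ has mass at least $1/4$. For a log-concave measure, every closed halfspace containing the mean has mass at least $1/e$ [Lovász and Vempala, 2007, Section 5]. So the mean is a center.

**Lemma 1.** *Let $b$ be the number of wide coordinates on which some $a_k$ is nonzero. If $\tilde z$ has at most $T$ narrow entries of absolute value greater than 1, then*

$$\frac T{15}\le1+\ell\sum_{i\in\mathcal N}\psi(\tilde z_i)+\frac{\|\tilde z_{\mathcal W}\|^2}{2B^2}+b\log B+\sum_{k=1}^T\big(3-\langle a_k,\tilde z-z_k\rangle\big)_+.\tag{6}$$

*Proof.* By Cauchy–Schwarz, $|J_T|\le\sum_i(\sum_t|a_{t,i}|)^2\le T^2$. Hence $J=J_T\cup\{i\in\mathcal N:|\tilde z_i|>1\}$ has at most $2T^2$ elements. Put

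$$Z_k=\int e^{-V_k^{J_k}},\qquad \hat Z_k=\int e^{-V_k^J}.$$

*Comparing the two integrals.* Let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\phi(0)=0$. Then $\int e^{-x^2/2-\phi}\ge\int e^{-x^2/2-|x|}>1$, and

$$\int\big(e^{-H(x)}-e^{-x^2/2}\big)e^{-\phi(x)}dx\le2\int_\ell^\infty e^{-(\ell-1)x+\ell^2/2}dx\le e^{-\ell}.$$

For $i\in J\setminus J_k$, the sum of the first $k$ cuts is 1-Lipschitz in coordinate $i$. By Fubini's theorem, changing the quadratic term of this coordinate to $H$ multiplies the integral by at most $1+e^{-\ell}$. Changing the coordinates one at a time gives

$$Z_k\le\hat Z_k\le(1+e^{-\ell})^{2T^2}Z_k\le2Z_k.$$

*Upper bound.* The $k$-th cut is at least 1 on the halfspace $\langle a_k,z-z_k\rangle\le0$. Since $V^J_{k-1}\le V_{k-1}^{J_{k-1}}$,

$$\hat Z_{k-1}-\hat Z_k\ge\tfrac14(1-e^{-1})Z_{k-1}\ge0.079\,\hat Z_{k-1}.$$

Thus $\log(\hat Z_T/Z_0)\le\log2-0.079\,T$.

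*Lower bound.* Let $\xi$ have independent centered Gaussian entries. Give them variance $B^2$ on the wide coordinates where all $a_k$ vanish, and variance 1 elsewhere. The entropy of $\xi$ is $\log Z_0+m/2-b\log B$. Jensen's inequality therefore gives

$$\log(\hat Z_T/Z_0)\ge\frac m2-b\log B-\mathbb E\,V_T^J(\tilde z+\xi).$$

Since $H$ is 1-smooth and $|\tilde z_i|\le1$ on $\mathcal N\setminus J$, the first three terms of $V_T^J$ have total expectation at most

$$\frac m2+\ell\sum_{i\in\mathcal N}\psi(\tilde z_i)+\frac{\|\tilde z_{\mathcal W}\|^2}{2B^2}.$$

Each $\langle a_k,\xi\rangle$ is a centered Gaussian of variance at most 1, so $\mathbb E(-\langle a_k,\xi\rangle-2)_+<0.01$. The $k$-th cut thus has expectation at most $(3-\langle a_k,\tilde z-z_k\rangle)_++0.01$. Comparing the two bounds proves (6), as $0.069>1/15$. □

### 4.1 Computing the Centers

Using exact means makes the scheme deterministic. Randomization makes it run in polynomial time.

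**Lemma 2.** *With probability at least $1-\delta$, centers for all $T$ rounds can be computed in $O(mT^2)+\mathrm{poly}(T,B,1/\delta)$ arithmetic operations.*

*Proof.* We use two further facts from [Lovász and Vempala, 2007].

1. A log-concave density on $\mathbb R$ with variance 1 is bounded by 1.
2. If $V$ is convex on $\mathbb R^p$ and $\|x\|-A\le V(x)\le A(1+\|x\|^2)$, then the density proportional to $e^{-V}$ can be sampled within total variation $\delta'$ using $\mathrm{poly}(p,A,1/\delta')$ evaluations and operations.

Divide the wide coordinates by $B$. In the new coordinates, let $E$ be spanned by the first $k$ cut normals and the coordinate vectors indexed by $J_k$. Then $\dim E\le T+T^2$. The measure $\mu_k$ is the product of a standard Gaussian on $E^\perp$ and a measure on $E$ with density proportional to $e^{-V}$, where $V$ is convex and $V(x)\ge\|x\|-\frac12$. We select the next center in $E$.

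Each cut is at most 1 on a halfspace of mass at least $1/4$, and enlarging $J_k$ only increases the integral. Hence $Z_k\ge(4e)^{-k}Z_0$, and so $\int_Ee^{-V}\ge(4e)^{-k}$. Together with the lower bound on $V$, this puts more than $3/4$ of the mass on $E$ within distance $\mathrm{poly}(T)$ of the origin. All selected centers therefore have norm $\mathrm{poly}(T)$, and fact 2 applies with $A=\mathrm{poly}(T,B)$.

By Markov's inequality, the average of polynomially many samples is within Mahalanobis distance $0.1$ of the mean, except with probability $\delta/T$. By fact 1, every halfspace containing this average has mass at least $1/e-0.1>1/4$.

Sampling needs only the Gram matrix of the vectors spanning $E$. Updating this matrix and expanding the result in $\mathbb R^m$ cost $O(mT)+\mathrm{poly}(T)$ per round. □

## 5 Primal-Dual Cuts for Subquadratic Norms

It suffices to treat the model with $\mathrm{prox}_F$. If $\mathrm{prox}_{F\circ X}$ is given instead, take $F\circ X$ as the loss and the identity as the data matrix.

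### 5.1 Rescaled Reformulation

The basic routine receives an integer $N\ge1$, a dual point $\alpha^0$, and radii $0<D\le M$ with $\|\alpha^0\|,\|\alpha^*\|\le M$. Set

$$c=\frac D{16M},\qquad\epsilon_0=\frac{16SMD}{N^\nu},\qquad\gamma_w=\frac{\epsilon_0\sqrt N}{\chi D},\qquad\gamma_\eta=\frac R{N^{1/r}}.$$

Measure $w$, $\eta$, $\alpha$ and the objective in units of $\gamma_w$, $\gamma_\eta$, $D/\sqrt N$ and $\epsilon_0$, respectively. Accordingly, replace $X$, $F$ and $\Gamma$ by

$$X/\chi,\qquad F(\chi\gamma_w\,\cdot)/\epsilon_0,\qquad \lambda\Gamma(\gamma_\eta\,\cdot)/(2\epsilon_0).$$

This changes only the step sizes of the proximal calls. Since $\lambda\gamma_w^2/(\gamma_\eta\epsilon_0)=1/c$, we obtain

$$\Upsilon(w,\eta;\alpha)=\langle\alpha,Xw\rangle-F^*(\alpha)+h(w,\eta)/c+\Gamma(\eta),$$

$$\|X\|\le1,\qquad c\le\frac1{16},\qquad\|\alpha^0\|,\|\alpha^*\|\le\frac{\sqrt N}{16c},\qquad\|\eta^*\|_r^r\le N.\tag{7}$$

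The radius $D$ becomes $\sqrt N$, and (5) becomes $w^*=-c\eta^*(X^\top\alpha^*)$. The $j$-th term of $h/c$ is a support function:

$$\frac{w_j^2}{2c\eta_j}=\sup\{uw_j-s\eta_j:\ s\ge cu^2/2\}.\tag{8}$$

We use Section 4 with $z=(z^\alpha,z^u,z^\eta,z^p,z^q)\in\mathbb R^{n+4d}$. The first three blocks are narrow. The last two are wide, with $B=N^2/c$. Define

$$K=\{z:\ \|z^\alpha\|^2\le N,\ \|z^u\|^2\le N,\ \|z^\eta\|_r^r\le N,\ \|(z^p,z^q)\|\le B\}.$$

Put $u^0=-X^\top\alpha^0$. Call $(\tilde\alpha,\tilde u)$ a *test pair* if $\|\tilde\alpha-\alpha^0\|\le\sqrt N$ and $\|\tilde u-u^0\|\le\sqrt N$. With a test pair we associate

$$\tilde s=c\tilde u^2/2,\qquad\tilde z=(\tilde\alpha-\alpha^0,\ \tilde u-u^0,\ \eta^*,\ w^*+\tilde u,\ \eta^*-\tilde s).\tag{9}$$

Then $\tilde z\in K$, because (7) gives

$$\|w^*\|+\|\tilde u\|+\|\eta^*\|+\|\tilde s\|\le\frac{N^{3/2}}{16}+\frac{\sqrt N}{8c}+N+\frac N{128c}\le B.$$

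### 5.2 A Cut From One Primal-Dual Step

We turn proximal residuals into a separating hyperplane, as in projective splitting [Eckstein and Svaiter, 2008]. Loginov et al. [2026] similarly make extragradient cuts at Steiner points.

The algorithm keeps a set $I$ of coordinates that have been found to be large. On $I$ it projects, much as Sankaran et al. [2020] do on every coordinate. Off $I$ it uses the factorization (5). A growing set of large coordinates, together with a Huber function, also appears in [Ouyang, 2026].

Given $z$ and $I$, put $\alpha=\alpha^0+z^\alpha$ and define $u,s,w,\eta$ as follows.

- For $j\notin I$, set
$$u_j=u_j^0+z_j^u,\qquad\eta_j=z_j^\eta,\qquad s_j=cu_j^2/2,\qquad w_j=c\eta_ju_j.$$
Here $\eta_j$ may be negative.
- For $j\in I$, let $(u_j,s_j)$ be the projection of $(z_j^p,-z_j^q)$ onto $\{(u,s):s\ge cu^2/2\}$, and set
$$w_j=z_j^p-u_j,\qquad\eta_j=z_j^q+s_j.$$

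Next compute

$$\alpha'=\mathrm{prox}_{F^*}(\alpha+Xw),\qquad u'=-X^\top\alpha',\qquad\eta'=\mathrm{prox}_\Gamma(\eta+s),\tag{10}$$

with unit step sizes. By Moreau's identity, the first step is one call to $\mathrm{prox}_F$. Write

$$\beta=\alpha'-\alpha,\qquad\delta=u'-u,\qquad\zeta=\eta'-\eta,\qquad y=w+\delta,$$

$$\rho^2=\|\beta\|^2+\|\delta\|^2+\|\zeta\|^2,\qquad\omega=32+\rho^2/16.$$

The cut normal is $a=g/\omega$, where the entries of $g$ are zero except for

$$\begin{aligned}
g^\alpha&=X\delta+\beta,\\
(g^u_j,g_j^\eta)&=(\delta_j-cu_j\zeta_j,\ \ \zeta_j+cu_j\delta_j+c\delta_j^2/2)&&(j\notin I),\\
(g_j^p,g_j^q)&=(\delta_j,\ \zeta_j)&&(j\in I).
\end{aligned}\tag{11}$$

For a fixed test pair, we measure progress by the convex function

$$\Delta(y,\eta',\alpha')=\langle\tilde\alpha,Xy\rangle-F^*(\tilde\alpha)+\langle\tilde u,y\rangle-\langle\tilde s,\eta'\rangle+\Gamma(\eta')-\Upsilon(w^*,\eta^*;\alpha').$$

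We may assume $F^*(\tilde\alpha)<\infty$, since otherwise the bounds on $\Delta$ below are trivial.

**Lemma 3.** *Suppose $|\eta_j|\le4$ and $c|u_j|\le1$ for all $j\notin I$. Then $\|a\|\le1$, and for every test pair,*

$$\Delta(y,\eta',\alpha')\le128+\omega\big(\langle a,\tilde z-z\rangle-4\big).\tag{12}$$

*Proof.* Without the terms $c\delta_j^2/2$, the vector $g$ has squared norm at most

$$2(\|\delta\|^2+\|\beta\|^2)+2(\|\delta\|^2+\|\zeta\|^2)\le4\rho^2.$$

Hence $\|g\|\le2\rho+\rho^2/32\le\omega$.

By (10), $Xw-\beta\in\partial F^*(\alpha')$ and $s'=s-\zeta\in\partial\Gamma(\eta')$. The two subgradient inequalities give

$$\Delta\le\langle X\delta+\beta,\tilde\alpha-\alpha'\rangle+\sum_jt_j,$$

where

$$t_j=y_j(\tilde u_j-u_j')+\eta_j'(s_j'-\tilde s_j)+u_j'w_j^*-s_j'\eta_j^*-\frac{(w_j^*)^2}{2c\eta_j^*}.$$

We bound each $t_j$, dropping the index $j$.

*Case $j\in I$.* By (8), $(w^*)^2/(2c\eta^*)\ge uw^*-s\eta^*$. Therefore

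$$\begin{aligned}
t&\le(w+\delta)(\tilde u-u-\delta)+(\eta+\zeta)(s-\zeta-\tilde s)+\delta w^*+\zeta\eta^*\\
&=\big[w(\tilde u-u)+\eta(s-\tilde s)\big]+\delta(\tilde z^p-z^p)+\zeta(\tilde z^q-z^q)-\delta^2-\zeta^2.
\end{aligned}$$

The bracket is nonpositive, by the optimality condition of the projection.

*Case $j\notin I$.* By (8), $(w^*)^2/(2c\eta^*)\ge u'w^*-c(u')^2\eta^*/2$. We also have $\tilde s\ge s+cu(\tilde u-u)$, $\eta'\ge0$, and $c(u')^2/2-s'=g^\eta$. Using $w=c\eta u$,

$$\begin{aligned}
t&\le(w+\delta)(\tilde u-u-\delta)-(\eta+\zeta)\big(\zeta+cu(\tilde u-u)\big)+\eta^*g^\eta\\
&=g^u(\tilde u-u)+g^\eta(\eta^*-\eta)-(1-c\eta/2)\delta^2-\zeta^2.
\end{aligned}$$

Here $1-c\eta/2\ge7/8$.

Summing over $j$ and writing $\alpha'=\alpha+\beta$ gives

$$\Delta\le\langle g,\tilde z-z\rangle-\|\beta\|^2-\langle X\delta,\beta\rangle-\tfrac78\|\delta\|^2-\|\zeta\|^2\le\langle g,\tilde z-z\rangle-\rho^2/4.$$

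Since $\rho^2/4=4\omega-128$, this is (12). □

### 5.3 CUT-η: General Convex Losses

Some rounds of the algorithm call no oracle. They only push back a coordinate that violates the size conditions behind Lemma 3. An index joins $I$ after $\ell$ such rounds, which pay for its two wide coordinates in (6). The final weights form an accuracy certificate in the sense of Nemirovski et al. [2010].

> **Algorithm 1: CUT-η$(N,\alpha^0,D,M)$**
>
> 1. Rescale as in Section 5.1. Set $\ell=\lceil100\log B\rceil$, $T=120\ell N$, and $I=\{j:c|u_j^0|>1/2\}$.
> 2. For $k=1,\dots,T$, select a center $z_k$ of $\mu_{k-1}$ and do one of the following.
>    - *Coordinate round.* If $|z^u_{k,j}|>4$ or $|z^\eta_{k,j}|>4$ for some $j\notin I$, choose one such entry. Let $a_k$ be its coordinate vector, with sign opposite to that of the entry. If the index $j$ has now been chosen $\ell$ times, add it to $I$.
>    - *Oracle round.* Otherwise, compute $a_k,\omega_k,y_k,\eta_k',\alpha_k'$ from $z_k$ and $I$ as in Section 5.2.
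> 3. Find a probability vector $\pi$ on the oracle rounds such that $\max_{z\in K}\sum_k\pi_k\langle a_k,z-z_k\rangle\le4$.
> 4. Let $(\bar y,\bar\eta,\bar\alpha)$ be the average of the triples $(y_k,\eta_k',\alpha_k')$ with weights proportional to $\pi_k/\omega_k$.
> 5. Let $\bar u$ maximize $\langle u,\bar y\rangle-\frac c2\langle\bar\eta,u^2\rangle$ over $\|u-u^0\|\le\sqrt N$. Set $\bar w=c\bar\eta\bar u$.
> 6. Return $(\bar w,\bar\eta,\bar\alpha)$ in the original units.

A round uses at most one call to $\mathrm{prox}_F$, one call to $\mathrm{prox}_\Gamma$, and three products with $X$ or $X^\top$.

**Proposition 1.** *Let $0<D\le M$ and $\|\alpha^0\|,\|\alpha^*\|\le M$. Algorithm 1 is well defined and takes $O(N\log(2NM/D))$ rounds. In the original units,*

$$\sup_{\|\alpha-\alpha^0\|\le D}\Upsilon(\bar w,\bar\eta;\alpha)-\Upsilon(w^*,\eta^*;\bar\alpha)\le\frac{2^{11}SMD}{N^\nu}.\tag{13}$$

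*Proof.* We work in rescaled units. As $B\ge16$, we have $\ell\ge277$. Also $N^2\le B\le e^{\ell/100}$. Hence $4T^2=57600\,\ell^2N^2\le e^\ell$, as Section 4 requires.

In an oracle round, every $j\notin I$ has $|\eta_j|\le4$ and $c|u_j|\le\frac12+4c\le1$. So Lemma 3 applies.

*Step 3 is feasible.* Suppose some $\tilde z\in K$ satisfies $\langle a_k,\tilde z-z_k\rangle\ge3$ in every oracle round. We bound the terms of (6).

- Since $\psi(x)\le x^2$ and $\psi(x)\le|x|^r$, each narrow block of $\tilde z$ has $\sum_i\psi(\tilde z_i)\le N$. In particular, at most $3N\le T$ narrow entries exceed 1 in absolute value.
- Oracle rounds contribute nothing to the last sum in (6).
- A coordinate round on entry $i$ has $\langle a_k,\tilde z-z_k\rangle\ge4-|\tilde z_i|$, so it contributes at most $(|\tilde z_i|-1)_+\le\psi(\tilde z_i)$. Each entry is chosen at most $\ell$ times, so these rounds contribute at most $2\ell N$ in total.
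- Initially $|I|\le4c^2\|u^0\|^2\le N$, and at most $T/\ell$ indices are added. Thus $b\le2(N+T/\ell)$ and $b\log B\le(\ell N+T)/50$.

Lemma 1 now gives

$$8\ell N=T/15\le1.5+5\ell N+2.42\,\ell N,$$

which is false. So every $z\in K$ has an oracle round with $\langle a_k,z-z_k\rangle<3$. Since $K$ is convex and compact, the minimax theorem provides a vector $\pi$ for Step 3, even with 3 in place of 4.

*The error bound.* Average (12) with the weights of Step 4. Step 3 and the convexity of $\Delta$ give $\Delta(\bar y,\bar\eta,\bar\alpha)\le128$ for every test pair.

Take any $\tilde\alpha$ with $\|\tilde\alpha-\alpha^0\|\le\sqrt N$, and take $\tilde u=\bar u$. The point $-X^\top\tilde\alpha$ is feasible in Step 5, so the optimality of $\bar u$ gives

$$\langle\bar y-\bar w,\ X^\top\tilde\alpha+\bar u\rangle\ge0.$$

Moreover, $\langle\bar u,\bar w\rangle-\frac c2\langle\bar\eta,\bar u^2\rangle=h(\bar w,\bar\eta)/c$. Therefore

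$$\Upsilon(\bar w,\bar\eta;\tilde\alpha)-\Upsilon(w^*,\eta^*;\bar\alpha)\le\Delta(\bar y,\bar\eta,\bar\alpha)\le128.$$

Multiplying by $\epsilon_0$ proves (13). □

**Theorem 1.** *Given a budget $T\ge C$, run CUT-η$(N,0,M,M)$ with the largest $N$ that needs at most $T$ rounds.*

*(a) If $F$ is convex and $M$-Lipschitz, then*

$$\Psi(\bar w,\bar\eta)-\Psi^*\le C\,\frac{\chi^2M^2R}{\lambda}\Big(\frac{\log T}T\Big)^{1+1/r}.\tag{14}$$

*(b) Let $F:\mathbb R^n\to\mathbb R$ be any convex function and let $\Omega$ be a norm. Suppose (1) has a bounded solution set, as it does whenever $F$ is bounded below. Then there is a finite $M$ for which (14) holds for all sufficiently large $T$.*

*Proof.* The choice of $N$ gives $N\ge T/(C\log T)$. Put

$$F_M(v)=\sup_{\|\alpha\|\le M}\langle\alpha,v\rangle-F^*(\alpha).$$

For any $M\ge\|\alpha^*\|$, (13) and (4) give

$$F_M(X\bar w)+\lambda h(\bar w,\bar\eta)+\tfrac\lambda2\Gamma(\bar\eta)\le\Psi^*+2^{11}SM^2/N^\nu.\tag{15}$$

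In case (a), $\|\alpha^*\|\le M$ and $F_M=F$, so (14) follows.

For (b), fix $M_0>\|\alpha^*\|$ and let $P(w)=F_{M_0}(Xw)+\lambda\Omega(w)$. By (4), $\min P=\Psi^*$. If $P(w)=\Psi^*$, then (4) shows that $\alpha^*$ attains the supremum defining $F_{M_0}(Xw)$. As an interior maximizer of a concave function, it is a global one. Hence $F_{M_0}(Xw)=F(Xw)$, and $w$ solves (1).

The finite convex function $P$ therefore has a nonempty bounded set of minimizers, so $W=\{P\le\Psi^*+1\}$ is bounded. Choose $M\ge M_0$ bounding the subgradients of $F$ on $XW$. For large $T$, (15) forces $\bar w\in W$. Then $F_M(X\bar w)=F(X\bar w)$, and (14) follows. □

**Discussion.**

1. With $r=1$, the rate is $O(\log^2T/T^2)$. With $r=2$, all constants are Euclidean and the exponent is still $3/2$.
2. The averaged hinge loss has $M=1/\sqrt n$ and $F(0)=1$. For the norms of Examples 1 and 2, the error is at most $C\|X\|^2\log^2T/(n\lambda^2T^2)$, uniformly over the cone or tree.

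### 5.4 Restarted CUT-η: Smooth Losses

If $F$ is $L$-smooth, then $\Upsilon$ is $(1/L)$-strongly concave in $\alpha$. Each run then locates $\alpha^*$ more precisely, and the next run can use a smaller radius $D$. Put $\kappa=\max(1,LS)$.

> **Algorithm 2: Restarted CUT-η**
>
> Set $\alpha^0=0$. For $i=0,1,\dots$:
>
> 1. Set $D_i=2^{1-i}M$ and $N_i=\lceil(2^{16+i}\kappa)^{1/\nu}\rceil$.
> 2. Compute $(w^{i+1},\eta^{i+1},\alpha^{i+1})=\text{CUT-}\eta(N_i,\alpha^i,D_i,2M)$.

**Theorem 2.** *Let $F$ be convex and $L$-smooth, and let $\|\alpha^*\|\le M$. For $T\ge C\kappa^{1/\nu}\log(2\kappa)$, the last pair $(\bar w,\bar\eta)$ completed by Algorithm 2 within $T$ rounds satisfies*

$$\Psi(\bar w,\bar\eta)-\Psi^*\le C\,\frac{M^2\kappa^2}L\Big(\frac{\log T}T\Big)^{2+2/r}.\tag{16}$$

*Proof.* We show by induction that $\|\alpha^i-\alpha^*\|\le D_i/2$. This holds for $i=0$. If it holds for $i$, then $\|\alpha^i\|\le2M$ and Proposition 1 applies. By the choice of $N_i$, the right side of (13) is at most $\epsilon_i=D_i^2/(32L)$.

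Put $\phi(\alpha)=\Upsilon(w^{i+1},\eta^{i+1};\alpha)-\Psi^*$. Strong concavity gives

$$\Upsilon(w^*,\eta^*;\alpha^{i+1})\le\Psi^*-\frac{\|\alpha^{i+1}-\alpha^*\|^2}{2L}.$$

Consequently,

$$\phi(\alpha)+\frac{\|\alpha^{i+1}-\alpha^*\|^2}{2L}\le\epsilon_i\qquad\text{whenever }\|\alpha-\alpha^*\|\le D_i/2.\tag{17}$$

By (4), $\phi(\alpha^*)\ge0$. So (17) gives $\|\alpha^{i+1}-\alpha^*\|\le D_i/4$, which completes the induction.

Let $\hat\alpha$ maximize $\phi$, and put $t=\|\hat\alpha-\alpha^*\|$. Strong concavity gives $\phi(\hat\alpha)\ge t^2/(2L)$. Suppose $t>D_i/2$, and take the point of the segment $[\alpha^*,\hat\alpha]$ at distance $D_i/2$ from $\alpha^*$. By concavity, $\phi\ge D_it/(4L)>\epsilon_i$ at this point, contradicting (17). Hence (17) applies to $\hat\alpha$, and

$$\Psi(w^{i+1},\eta^{i+1})-\Psi^*=\phi(\hat\alpha)\le\epsilon_i\le\frac{CM^2\kappa^2}{LN_i^{2\nu}}.$$

In run $i$ we have $B=2^{i+4}N_i^2\le N_i^4$. The $N_i$ grow geometrically, so runs $0,\dots,i+1$ together need $O(N_i\log N_i)$ rounds. The last completed run therefore has $N_i\ge T/(C\log T)$, which gives (16). □

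**Discussion.** For the square loss $F(v)=\|v-y\|^2/(2n)$, we may take $L=1/n$ and $M^2=2F(0)/n$ in Examples 1 and 2. The error is then at most $CF(0)\kappa^2\log^4T/T^4$, where $\kappa=\max\{1,2\|X\|^2F(0)/(n\lambda^2)\}$.

### 5.5 General Discussion

We now count the work outside the oracles. The planar projections and Step 5 reduce to monotone scalar equations. We use real arithmetic and charge the solution of such an equation as $O(1)$ evaluations of it.

In both theorems $B\le\mathrm{poly}(T)$. By Lemma 2, the centers cost $O((n+d)T^2)+\mathrm{poly}(T)$, with failure probability at most $1/T$.

Step 3 minimizes a convex function of at most $T$ variables over the simplex, to additive accuracy 1. This function has range $\mathrm{poly}(T)$, and its value and a subgradient cost $O((n+d)T)$. The method of Vaidya [1996] solves such a problem with $O(T\log T)$ evaluations and $\mathrm{poly}(T)$ further operations. This gives Table 1.

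| Algorithm | Loss | Operations |
|---|---|---|
| ADMM-η | convex | $(c_{F\circ X}+c_\Gamma+d)/\epsilon$ |
| CUT-η with $\mathrm{prox}_{F\circ X}$ | convex | $(c_{F\circ X}+c_\Gamma)/\epsilon^{1/2}+d/\epsilon+P_\epsilon$ |
| CP-η | convex | $(nd+c_F+c_\Gamma)/\epsilon$ |
| CUT-η with $\mathrm{prox}_F$ | convex | $(nd+c_F+c_\Gamma)/\epsilon^{1/2}+(n+d)/\epsilon+P_\epsilon$ |
| Restarted CUT-η | smooth | $(nd+c_F+c_\Gamma)/\epsilon^{1/4}+(n+d)/\epsilon^{1/2}+P_\epsilon$ |

*Table 1: Operations needed for accuracy $\epsilon$ when $r=1$, omitting problem constants and powers of $\log(1/\epsilon)$. The term $P_\epsilon=\mathrm{poly}(1/\epsilon)$ does not depend on $n$ or $d$.*

The total work improves when the data are large or the proximal operators are expensive compared with $P_\epsilon$. These are worst-case complexity statements. The absolute constants are large, and we make no claim of a practical speedup over a tuned ADMM-η.

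## 6 Lower Bounds

We let an algorithm know $X$, $\lambda$ and $\Gamma$ completely. A query $(v,\tau)$ returns $\mathrm{prox}_{\tau F}(v)$, the value $F(v)$, and a subgradient of $F$ at $v$. Our instances have $X=\chi\,\mathrm{Id}$, so the result also covers calls to $\mathrm{prox}_{F\circ X}$.

The proof uses a resisting oracle [Nemirovski and Yudin, 1983] and a chain of the kind used against proximal methods by Woodworth and Srebro [2016]. We must also keep the entries of the solution bounded, in dimension $O(T)$.

**Theorem 3.** *Fix $T\ge1$, $r\in[1,2]$ and $\chi,M,R,\lambda,L>0$. For every deterministic algorithm that makes $T$ queries and returns $(\hat w,\hat\eta)$, there are instances with $n=d=6(T+2)$, $\|X\|=\chi$, $\|\eta^*\|_r\le R$ and $\Gamma$ linear on $\mathbb R_+^d$, of each of the following kinds.*

*(a) $F$ is convex and $M$-Lipschitz, and*

$$\Psi(\hat w,\hat\eta)-\Psi^*\ge\frac{SM^2}{C\,T^\nu}.$$

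*(b) $F$ is a convex $L$-smooth quadratic, $\|\alpha^*\|\le M$, and*

$$\Psi(\hat w,\hat\eta)-\Psi^*\ge\frac1C\min\Big\{\frac{SM^2}{T^\nu},\ \frac{LS^2M^2}{T^{2\nu}}\Big\}.$$

*Proof.* Put $N=T+2$ and $m=3N$, and write $w=(w_{(1)},w_{(2)})\in\mathbb R^m\times\mathbb R^m$. First take $X=\mathrm{Id}$, $\lambda=1$ and $\Gamma(\eta)=\mathbf 1^\top\eta$, so that $\Omega=\|\cdot\|_1$. Regard $\hat w$ as query number $T+1$.

*Construction.* For $k=0,\dots,N-1$, after seeing $k$ queries, choose a unit vector $a_{k+1}\in\mathbb R^m$ that

- is orthogonal to $\mathbf 1$, to $a_1,\dots,a_k$, and to the first halves of the $k$ query points;
- vanishes wherever $a_1+\dots+a_k$ exceeds 1 in absolute value.

The partial sum has squared norm $k$, so there are at most $3k+1<m$ linear conditions. By induction, all partial sums have entries in $[-2,2]$. Choose $b_1,\dots,b_N$ in the same way from the second halves of the queries, and put $a_{N+1}=b_{N+1}=0$.

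The vectors

$$v_i=(a_{i+1}-a_i,\ b_i+b_{i+1}),\qquad1\le i\le N,$$

are pairwise orthogonal. Let $w^0=(a_1,5\cdot\mathbf 1)$ and $A=w^0+\mathrm{span}(v_1,\dots,v_N)$, and let $\Pi$ be the projection onto $A$. The loss is

$$f(w)=\varphi(\mathrm{dist}(w,A))-\mathbf 1^\top w_{(2)},$$

with $\varphi(t)=\sqrt N\,t/2$ in case (a) and $\varphi(t)=L't^2/2$ in case (b).

*Consistency.* If $x$ is the $k$-th query, then $x-w^0$ is orthogonal to $v_i$ for all $i>k$. So $\Pi x$ depends only on the $a_i,b_i$ with $i\le k+1$, which have been chosen by then. The point $\Pi x$ determines $f(x)$ and a subgradient.

It also determines $\mathrm{prox}_{\tau f}(x)$. Indeed, $x'=x+\tau(0,\mathbf 1)$ has $\Pi x'=\Pi x$. The proximal point lies on the segment from $x'$ to $\Pi x$, at a position depending only on $\tau$ and the length of the segment. Thus all answers can be given consistently with the final $f$.

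*The optimum.* For every $w$,

$$f(w)+\|w\|_1\ge\varphi(\mathrm{dist}(w,A))+\|w_{(1)}\|_1\ge0.$$

Consider the point

$$w^*=w^0+\sum_iv_i=\Big(0,\ 5\cdot\mathbf 1+2\sum_ib_i-b_1\Big).$$

It lies in $A$ and has entries in $[0,10]$, so it attains the value 0. We may take $\eta^*=w^*$, and then $\|\eta^*\|_r\le10m^{1/r}$. In case (a), $f$ is $2\sqrt m$-Lipschitz. In case (b), $f$ is $L'$-smooth and $\|\nabla f(w^*)\|=\sqrt m$.

*The output.* Let $\bar a=\sum_ia_i$. The vector $(\bar a,0)$ is orthogonal to $v_1,\dots,v_{N-1}$, and $\Pi\hat w-w^0$ lies in their span. Hence $\langle(\bar a,0),\Pi\hat w\rangle=1$. With $t=\mathrm{dist}(\hat w,A)$, the bounds $\|\bar a\|_\infty\le2$ and $\|\bar a\|=\sqrt N$ give

$$f(\hat w)+\|\hat w\|_1\ge\varphi(t)+\tfrac12(1-\sqrt N\,t)_+.$$

In case (a) this is at least $1/2$. In case (b), distinguishing whether $\sqrt N\,t\le1/2$, it is at least $\min\{1/4,\ L'/(8N)\}$.

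*Scaling.* Set

$$\gamma_\eta=\frac R{10m^{1/r}},\qquad\epsilon_0=\frac{SM^2}{40m^\nu},\qquad\gamma_w=\sqrt{\frac{\gamma_\eta\epsilon_0}\lambda},\qquad L'=\frac{LS}{10m^{1/r}}.$$

Take $X=\chi\,\mathrm{Id}$, $F(v)=\epsilon_0f(v/(\chi\gamma_w))$ and $\Gamma(\eta)=\epsilon_0\mathbf 1^\top\eta/(\lambda\gamma_\eta)$. Then $\Psi(\gamma_ww,\gamma_\eta\eta)$ is $\epsilon_0$ times the unscaled joint objective. Subgradients of the loss are multiplied by $M/(2\sqrt m)$, the smoothness constant becomes $L$, and $\|\eta^*\|_r\le R$. Both claims follow. □

Thus (14) is optimal up to the factor $\log^\nu T$. When $LS\ge1$, (16) is optimal up to the factor $\log^{2\nu}T$ throughout its range of $T$.

## 7 Conclusions and Future Directions

With proximal access to the loss and to $\Gamma$, and an $\ell_r$ bound on the optimal weights, the best dimension-free exponent for deterministic algorithms is $1+1/r$ for Lipschitz losses and $2+2/r$ for smooth losses. The usual structured norms come with an $\ell_1$ bound, which gives the exponents 2 and 4.

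We leave open whether the logarithms are necessary, whether the lower bounds extend to randomized algorithms, and whether these rates can be reached with only $O(n+d)$ extra work per round.

## References

[Bach et al., 2011] F. Bach, R. Jenatton, J. Mairal, G. Obozinski. Optimization with sparsity-inducing penalties. *Found. Trends Mach. Learn.* 4(1).

[Bertsimas and Vempala, 2004] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM* 51(4).

[Bullins et al., 2026] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

[Chambolle and Pock, 2011] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* 40(1).

[Eckstein and Svaiter, 2008] J. Eckstein, B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program.* 111.

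[Hamedani and Aybat, 2021] E. Yazdandoost Hamedani, N. S. Aybat. A primal-dual algorithm with line search for general convex-concave saddle point problems. *SIAM J. Optim.* 31(2). arXiv:1803.01401.

[Karmarkar et al., 2026] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[Langford and Shawe-Taylor, 2002] J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*.

[Levin, 1965] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6.

[Loginov et al., 2026] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[Lovász and Vempala, 2007] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30(3).

[Martínez-Rubio and Guzmán, 2026] D. Martínez-Rubio, C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.

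[Martínez-Rubio et al., 2026] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.

[Micchelli et al., 2013] C. Micchelli, J. Morales, M. Pontil. Regularizers for structured sparsity. *Adv. Comput. Math.* 38(3).

[Nemirovski et al., 2010] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35(1).

[Nemirovski and Yudin, 1983] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[Obozinski and Bach, 2016] G. Obozinski, F. Bach. A unified perspective on convex structured sparsity: hierarchical, symmetric, submodular norms and beyond. HAL-01412385.

[Ouyang, 2026] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.

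[Sankaran et al., 2020] R. Sankaran, F. Bach, C. Bhattacharyya. Learning with subquadratic regularization: a primal-dual approach. *IJCAI*, 1963–1969.

[Vaidya, 1996] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73.

[Woodworth and Srebro, 2016] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*.
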